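# The Limits of Preemption in M/G/1/1 Status Updating: When One Threshold Is Optimal, and How Much the Monitor's Age Can Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bufferless single-source status update system with Poisson arrivals, i.i.d. service times of finite mean, and cost-free preemption. An update-age policy preempts with a probability that is an arbitrary function of the age of the update in service. We first give a condition on the hazard rate, met by the lognormal, gamma and Weibull distributions among others, under which threshold-based preemption (TP) is the unique update-age policy minimizing the average age of information (AoI) at every arrival rate. Under the same condition, TP minimizes the average peak AoI (PAoI) among all causal policies, and both metrics are strictly unimodal in the threshold. We then remove the hazard rate condition and let preemption depend on the whole history, including the instantaneous AoI. For every arrival rate and service distribution, this lowers the average AoI by at most 12.5% relative to the best update-age policy. An explicit example gains more than 8%.

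## I. Introduction

The age of information (AoI) at a remote monitor is the time since the freshest update it holds was generated [2]. When a new update finds a bufferless server busy, one of the two updates must be lost. Keeping the old one preserves the service it has received, whereas taking the new one improves the timestamp. For non-exponential service, the right choice may depend on both the age of the update in service and the AoI.

Akar, Moltafet, Ulukus, Codreanu and Yates [1] computed the average AoI and peak AoI (PAoI) when a Poisson arrival preempts an update of age $x$ with probability $p(x)$. They tuned two one-parameter families, probabilistic preemption (PP) and threshold-based preemption (TP). For one lognormal distribution, they observed that TP is the better of the two and that its average AoI is unimodal in the threshold. Preemption based on the instantaneous AoI was left open. Two questions therefore decide how much more preemption can give. Does some other function $p$ beat TP? And how much is lost by ignoring the AoI?

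Our contributions, for cost-free preemption and finite-mean service, are as follows.

- For a class of hazard rates that includes all lognormal, gamma and Weibull distributions, we prove that tuned TP strictly beats every other function $p$, in each metric and at every arrival rate. For PAoI, it is optimal among all causal policies.
- For the same class, we prove strict unimodality in the threshold. The line search of [1] thus solves the optimization over all functions $p$.
- For arbitrary service distributions, we prove that the best function $p$ is within a factor $8/7$ of the best causal policy in average AoI. The factor cannot be lowered to $1.09$.

Section II reviews related work. Section III defines the metrics, and Section IV gives the model and the theorems. Section V contains the proofs, Section VI gives two examples, and Section VII concludes.

## II. Related Work

We begin with policies that ignore the AoI. PP is analyzed for the M/G/1/1 queue in [3], and a fixed preemption threshold in [4]. The analysis of [1] is extended to several sources in [5], where numerical results indicate that TP helps most for unimodal hazard rates. These works optimize within prescribed parametric families.

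AoI-dependent preemption is studied in slotted time in [8], [9]. For generate-at-will sources, fixed cutoffs are optimized in [10] and general policies in [11]. The works closest to ours are [6] and [7]. Li, İnce and Uysal [6] derive optimality equations under Poisson arrivals, allowing action costs, and prove constant thresholds optimal for exponential service. For other distributions, they find numerically that AoI dependence gains little in average cost. In contrast, [7] reports significant gains in a slotted system with Weibull service. We are not aware of a published bound on this gain that holds for all distributions.

When restarts are possible at any instant, a fixed cutoff minimizes the mean completion time [13] and the average PAoI [12]. Our PAoI result is a Poisson-arrival counterpart of [12]. Control limits and unimodal costs also arise in age replacement at random opportunities [14], [15]. The objectives in those problems are ratios of linear functionals of the stopping distribution, which the average AoI is not.

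Our proofs use three classical tools: a sign-change comparison in the manner of Karlin and Novikoff [16], the fact that Poisson arrivals see time averages (PASTA) [17], and the potential function method of average-cost control.

## III. AoI and PAoI

Let $G_k$ and $R_k$ be the generation and reception times of the $k$th delivered update, and let $U_k=R_k-G_k$. The AoI is $\Delta(t)=t-G_k$ on $[R_k,R_{k+1})$, and the $k$th peak is $\Phi_k=R_{k+1}-G_k$. The system starts idle with a finite AoI. Since we allow non-stationary policies, we define

$$
\bar\Delta=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt,\qquad
\bar\Phi=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[\Phi_k],
\tag{1}
$$

with $\Phi_k=\infty$ if delivery $k+1$ never occurs. For the policies of [1], these are the usual steady-state means.

## IV. System Model

Updates arrive as a Poisson process of rate $\lambda\in(0,\infty)$. Their service times are independent copies of $S>0$, with cdf $F$, survival function $\bar F=1-F$ and $\mathbb E[S]<\infty$. Service times are not known in advance. Each arrival is either discarded or admitted. An admitted update starts service at once, and any update it preempts is lost. Actions carry no cost.

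A *causal policy* bases these decisions on the entire past and on independent randomization. It may use $\Delta(t)$, and it may discard arrivals at an idle server. Let $\Delta^*$ be the infimum of $\bar\Delta$ over causal policies.

An *update-age policy* is a measurable function $p:[0,\infty)\to[0,1]$. It admits every arrival at an idle server and preempts an update of age $x$ with probability $p(x)$. Functions that agree almost everywhere are identified. Let $\Delta_{\rm ua}$ be the infimum of $\bar\Delta$ over these policies. PP uses a constant $p$, and $\mathrm{TP}(\tau)$ uses $p(x)=\mathbf 1\{x>\tau\}$. We write $A(\tau)$ and $B(\tau)$ for the average AoI and PAoI of $\mathrm{TP}(\tau)$.

**Definition.** Suppose $S$ has a density $f$ and $\bar F>0$ everywhere. The hazard rate $q=f/\bar F$ is *regular* if there are $d\in[0,\infty)$ and $x_0\in[d,\infty]$ such that:

1. $q=0$ on $(0,d]$, and $q$ is positive and continuous on $(d,\infty)$;
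2. $q$ is nondecreasing on $(d,x_0)$ and nonincreasing on $(x_0,\infty)$;
3. on $(d,x_0)$, either $q$ is concave in $x$, or $\ln q$ is concave in $\ln x$.

Continuous nonincreasing hazard rates are regular, with $x_0=d=0$. This covers the hyperexponential and Lomax distributions, and the gamma and Weibull distributions of shape at most one. For the Weibull and log-logistic distributions, concavity of $\ln q(e^v)$ in $v$ is immediate from their formulas. For the gamma distribution of shape $\beta>1$ and the lognormal distribution, respectively,

$$
\frac1{q(e^v)}=\int_0^\infty(1+te^{-v})^{\beta-1}e^{-t}\,dt,\qquad
\frac1{q(e^v)}=\sigma e^v\int_0^\infty e^{-t(v-\mu)/\sigma-t^2/2}\,dt.
$$

Both are mixtures of log-convex functions of $v$, hence log-convex, so these hazard rates are regular too. Adding a constant delay $\delta$ preserves regularity, because $\ln(e^v-\delta)$ is concave.

**Theorem 1.** *Let the hazard rate be regular, and let $\lambda>0$.*

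*(a) There is $\tau_\Delta\in[0,\infty)$ such that $\mathrm{TP}(\tau_\Delta)$ is the unique minimizer of $\bar\Delta$ among update-age policies. The function $A$ is strictly decreasing on $[0,\tau_\Delta]$ and strictly increasing on $[\tau_\Delta,\infty)$.*

*(b) The same holds for $\bar\Phi$ and $B$, with a threshold $\tau_\Phi$. Moreover, $\mathrm{TP}(\tau_\Phi)$ minimizes $\bar\Phi$ among all causal policies.*

*(c) If $q(0+)=0$, both thresholds are positive.*

In particular, for every lognormal distribution and arrival rate, tuned TP strictly beats every PP policy, including always and never preempting.

**Theorem 2.** *For every $\lambda>0$ and every service distribution of finite mean,*

$$
\tfrac78\,\Delta_{\rm ua}\le\Delta^*\le\Delta_{\rm ua}.
$$

*Hence $A(\tau_\Delta)\le\frac87\Delta^*$ whenever the hazard rate is regular. There are a regular hazard rate and an arrival rate for which $\Delta_{\rm ua}>1.09\,\Delta^*$.*

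## V. Analytical Method

We first write the average AoI as a convex function of two quantities. A sign-change argument then gives Theorem 1. Finally, a supporting line of the convex problem constrains every causal policy, which gives the bound in Theorem 2.

### A. Rounds and the Average AoI

A *round* runs from one admission to the next. For an update-age policy $p$, put

$$
\rho(x)=e^{-\lambda\int_0^xp(t)\,dt},\qquad \pi=\rho\bar F,\qquad u=(1-p)\pi.
\tag{2}
$$

The admitted update is still in service at age $x$ with probability $\pi(x)$. It is delivered at an age in $dx$ with probability $\rho(x)\,dF(x)$. The mean number of arrivals discarded while its age is in $dx$ is $\lambda u(x)\,dx$.

Integrals without limits are over $(0,\infty)$. Define

$$
s=\int\rho\,dF,\quad \ell=\frac1\lambda+\int u\,dx,\quad b=\int xu\,dx,\quad \theta=\frac s\ell,\quad \xi=\frac b\ell.
\tag{3}
$$

Every policy has $\mathbb E[e^{-\lambda S}]\le s\le1$ and $1/\lambda\le\ell\le1/\lambda+\mathbb E[S]$. Since the preemption probability is $\lambda\int p\pi\,dx=1-s$, we also have $\ell=\int\pi\,dx+s/\lambda$.

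**Lemma 1.** *Every update-age policy satisfies*

$$
\bar\Delta=\frac1\theta+\xi,\qquad \bar\Phi=\frac{\ell+\int x\rho\,dF}{s}.
\tag{4}
$$

*The set $\mathcal K$ of achievable pairs $(\theta,\xi)$ with $\xi<\infty$ is convex.*

*Proof.* The rounds are i.i.d. Counting the arrival that opens it, a round contains $\lambda\ell$ arrivals on average, so its mean length is $\ell$. Let $L_n$ be the length of round $n$ and $Y_n$ the AoI at its start. Then

$$
Y_{n+1}=L_n+Y_n\mathbf 1\{\text{round }n\text{ has no delivery}\},
$$

and $Y_n$ is independent of round $n$. The stationary mean of $Y_n$ is therefore $\ell/s$.

The opening arrival sees AoI $Y_n$, and an arrival discarded at update age $x$ sees $Y_n+x$. So the mean AoI seen by arrivals is $\ell/s+b/\ell$, which equals $\bar\Delta$ by PASTA. The mean peak is the mean inter-delivery time $\ell/s$ plus the mean age $\int x\rho\,dF/s$ of a delivered update.

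The achievable $\rho$ are exactly the absolutely continuous functions with $\rho(0)=1$ and $-\lambda\rho\le\rho'\le0$, and these form a convex set. As $u=(\rho+\rho'/\lambda)\bar F$, the triple $(s,b,\ell)$ is affine in $\rho$. The perspective map $(s,b,\ell)\mapsto(s/\ell,b/\ell)$ preserves convexity. ∎

Within one round, a causal policy behaves like some update-age policy.

**Lemma 2.** *Fix a causal policy and condition on the history up to an admission. There is a function $p$, depending on that history, such that the admitted update is delivered at an age in $dx$ with probability $\rho\,dF$, and the arrivals discarded during its service have mean measure $\lambda u\,dx$.*

*Proof.* Let $J\le\infty$ be the age at which the policy would preempt the update if it never completed. Then $J$ is a stopping time for the arrivals and the randomization, and these are independent of the update's service time. Put $\rho(x)=\Pr(J>x)$.

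The arrivals at ages up to and including $J$ have mean measure $\lambda\rho(x)\,dx$. This measure is the sum of the law of $J$ on $(0,\infty)$ and the mean measure of the arrivals before $J$. Thus $J$ has a density $\lambda p\rho$ with $0\le p\le1$, which gives the form of $\rho$ in (2). The arrivals before $J$ have density $\lambda(1-p)\rho$. Independence of the service time gives both claims. ∎

### B. Optimality of Threshold-Based Preemption

In this subsection, $q$ is regular. We consider functions

$$
\varphi(x)=n(x)-q(x)m(x),
$$

where $n$ is affine and nondecreasing, and $m$ is affine and strictly decreasing. Put $\psi=\varphi\bar F$ and $\Psi(p)=\int\rho\psi\,dx$.

**Lemma 3.** *If $n(0)>0$, there are $0\le x_1\le x_2<\infty$ such that $\varphi<0$ on $(x_1,x_2)$ and $\varphi>0$ outside $[x_1,x_2]$. If $0<x_1<x_2$, then $\varphi(0+)>0$.*

*Proof.* We have $\varphi>0$ wherever $x\le d$ or $m(x)\le0$. On the remaining bounded interval, $n/m$ is strictly increasing and strictly convex, and $\ln(n/m)$ is strictly convex in $\ln x$.

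Let $D=q-n/m$ or $D=\ln q-\ln(n/m)$, according to which alternative in the definition holds. The sign of $D$ is opposite to that of $\varphi$. Before $x_0$, the function $D$ is strictly concave in $x$ or in $\ln x$, and after $x_0$ it is strictly decreasing. Hence $D$ strictly increases and then strictly decreases, with either part possibly absent. This proves the first claim.

For the second, if $d>0$ then $\varphi(0+)=n(0)$. If $d=0$, then $D$ is negative and increasing on $(0,x_1)$, so $q(0+)<n(0)/m(0)$. ∎

**Lemma 4.** *Suppose $n(0)>0$ and*

$$
\int_0^\tau\psi\,dx=0=\int_\tau^\infty e^{-\lambda x}\psi\,dx,
\tag{5}
$$

*where either $\tau>0$, or $\tau=x_1=0$. Then $\Psi(p)\ge0$ for all $p$, with equality only for $\mathrm{TP}(\tau)$.*

*Proof.* If $\tau>0$, then (5) forces $\psi$ to take negative values on both sides of $\tau$. So $x_1\le\tau\le x_2$ in either case. By (5),

$$
\Psi(p)=\int_0^\tau[\rho(x)-\rho(x_1)]\psi(x)\,dx
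+\int_\tau^\infty[e^{\lambda x}\rho(x)-e^{\lambda x_2}\rho(x_2)]e^{-\lambda x}\psi(x)\,dx.
$$

The function $\rho$ is nonincreasing and $e^{\lambda x}\rho$ is nondecreasing. By Lemma 3, both integrands are nonnegative. They vanish almost everywhere only if $\rho$ is constant before $\tau$ and $e^{\lambda x}\rho$ is constant after $\tau$, which identifies $\mathrm{TP}(\tau)$. ∎

*Proof of Theorem 1.*

**Step 1: An exact expression for the gap.** Fix $\tau\ge0$. Let $\ell(\tau),\theta(\tau),\xi(\tau)$ be the quantities (3) for $\mathrm{TP}(\tau)$. They are continuously differentiable in $\tau$. Set $\kappa=1/\theta(\tau)$ and $c=\kappa-\xi(\tau)$. By (4), every policy $p$ satisfies

$$
\bar\Delta-A(\tau)=\frac{(1-\kappa\theta)^2}{\theta}+\frac{c\ell+b-\kappa^2s}{\ell}.
\tag{6}
$$

Since $\lambda p\pi=-\pi'-q\pi$, integration by parts gives

$$
\lambda\int(x+c)p\pi\,dx=c+\int\pi\,dx-\int(x+c)q\pi\,dx.
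$$

It follows that $c\ell+b-\kappa^2s=\Psi(p)$ for

$$
\varphi(x)=x+c-\frac1\lambda-q(x)\Big(\kappa^2-\frac{x+c}{\lambda}\Big).
\tag{7}
$$

Keep this $\varphi$ fixed, and write $\Psi(t)$ for the value of $\Psi$ at $\mathrm{TP}(t)$. Then

$$
\Psi(t)=\int_0^t\psi\,dx+\int_t^\infty e^{-\lambda(x-t)}\psi\,dx,\qquad
\Psi'(t)=\lambda\int_t^\infty e^{-\lambda(x-t)}\psi\,dx.
$$

Evaluating (6) and its derivative at $t=\tau$ gives

$$
\Psi(\tau)=0,\qquad \ell(\tau)A'(\tau)=\Psi'(\tau).
\tag{8}
$$

Thus (5) holds if $\tau=0$ or $A'(\tau)=0$.

**Step 2: At these points, $n(0)>0$.** Let $h(t)=1/\theta(t)-1/\lambda$, which equals $\int\pi\,dx/\int q\pi\,dx$ under $\mathrm{TP}(t)$. In (7), $n(0)=h(\tau)-\xi(\tau)$. This is positive at $\tau=0$, where $\xi=0$.

In the rest of this step, all quantities refer to $\mathrm{TP}(\tau)$. Differentiating the ratio that defines $h$ gives

$$
s\,h'(\tau)=-\lambda Z(\tau),\qquad Z(x):=\int_x^\infty\big(h(\tau)q(t)-1\big)\pi(t)\,dt,
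\tag{9}
$$

and $Z(0)=0$.

Suppose $\tau>0$ and $A'(\tau)=0$. Since $\xi'(\tau)=\bar F(\tau)(\tau-\xi)/\ell>0$, we have $h'(\tau)<0$, so $Z(\tau)>0$. The set where $h(\tau)q>1$ is an interval, and it must therefore contain points beyond $\tau$. Hence, on $[0,\tau]$, the function $Z$ is first nondecreasing and then nonincreasing, and so $Z\ge0$ there. For $x\le\tau$, this gives

$$
\int_x^\tau\bar F\,dt\le\int_x^\infty\pi\,dt\le h(\tau)\int_x^\infty q\pi\,dt\le h(\tau)\bar F(x).
$$

Integrating over $x\in[0,\tau]$ yields $b\le h(\tau)(\ell-1/\lambda)$. Thus $\xi<h(\tau)$, as required.

**Step 3: Optimality and unimodality.** By Steps 1 and 2, Lemma 4 and (6), any positive stationary point of $A$ gives the unique minimizer among all update-age policies. So there is at most one such point. If there is one, $A'$ has constant sign on each side of it, and (a) follows.

Suppose there is none. As $\tau\to\infty$, the quantities $\kappa$ and $\ell$ stay bounded, while

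$$
\tau+c\ge\tau-\xi(\tau)\ge\frac{\tau}{\lambda\ell(\tau)}\to\infty.
$$

For large $\tau$, the function (7) is therefore positive on $(\tau,\infty)$, and $A'(\tau)>0$ by (8). Hence $A$ is strictly increasing on $[0,\infty)$.

Now take $\tau=0$ in (7). By (5), $x_1<x_2$. If $x_1>0$, then $\varphi(0+)>0$, and $\Psi'(t)=-\lambda e^{\lambda t}\int_0^te^{-\lambda x}\psi\,dx$ gives

$$
\Psi(t)=-\tfrac12\lambda\varphi(0+)t^2+o(t^2).
$$

By (9), $\theta'(0)=0$, so the first term on the right of (6) is $o(t^2)$ at $\mathrm{TP}(t)$. Then $A(t)<A(0)$ for small $t>0$, a contradiction. Thus $x_1=0$, and Lemma 4 proves (a) with $\tau_\Delta=0$.

This case requires $\varphi<0$ near zero, which is impossible if $q(0+)=0$. This proves (c) for the AoI.

**Step 4: The peak age.** By (4) and $\ell=\int\pi\,dx+s/\lambda$,

$$
\bar\Phi-B(\tau)=\frac{\Psi(p)}s\quad\text{for}\quad
\varphi(x)=1-q(x)\big(B(\tau)-1/\lambda-x\big).
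\tag{10}
$$

As in Step 1, (5) holds if $\tau=0$ or $B'(\tau)=0$. Here $n(0)=1$. Since $B$ is bounded, $\varphi>0$ on $(\tau,\infty)$ for large $\tau$. Step 3 therefore applies with (10) in place of (6). This proves (b) for update-age policies, as well as (c).

Finally, take a causal policy with infinitely many deliveries almost surely, since otherwise $\bar\Phi=\infty$. Condition on the start of a round and let $p$ be given by Lemma 2. The round has mean length at least $\ell$, and we have shown that

$$
\ell+\int x\rho\,dF\ge B(\tau_\Phi)\,s.
$$

Sum this over the rounds that start after the first delivery and before the $K$th, and take expectations. Whether a round is included is known when it starts. These rounds contain deliveries $2,\dots,K$ and have total length at most $G_{K+1}-G_1$. Therefore

$$
\mathbb E\sum_{k=1}^K\Phi_k=\mathbb E\Big[G_{K+1}-G_1+\sum_{k=2}^{K+1}U_k\Big]\ge(K-1)B(\tau_\Phi).
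$$

Dividing by $K$ completes the proof. ∎

### C. A Lower Bound for All Causal Policies

From here on, $F$ is arbitrary with finite mean. We prove $\Delta^*\ge\frac78\Delta_{\rm ua}$.

**Step 1: A supporting line.** The open convex set

$$
\mathcal O=\{(\theta,\xi)\in(0,\infty)\times\mathbb R:\ 1/\theta+\xi<\Delta_{\rm ua}\}
$$

is disjoint from $\mathcal K$. By Lemma 1, there is $(\alpha,\beta)\ne(0,0)$ such that $\alpha\xi-\beta\theta$ is, at every point of $\mathcal K$, at least its supremum over $\mathcal O$. Finiteness of the supremum forces $\alpha,\beta\ge0$.

If $\alpha=0$, then $\theta\le0$ on $\mathcal K$, which is false. If $\beta=0$, then $\xi\ge\Delta_{\rm ua}>0$ on $\mathcal K$, which fails for $p\equiv1$. So we may take $\alpha=1$ and $\beta=\kappa^2$ with $\kappa>0$. The supremum is then $\Delta_{\rm ua}-2\kappa$.

Choose the time unit so that $\kappa=1$, and put $a=2-\Delta_{\rm ua}$. We obtain $\theta\le a+\xi$ on $\mathcal K$. Taking $p\equiv1$ shows $a>0$. Also,

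$$
1/\theta+\xi-\Delta_{\rm ua}\ge(1-\theta)^2/\theta,
$$

so $\theta\to1$ along a minimizing sequence. As $\xi\ge0$, this gives $\Delta_{\rm ua}\ge1$. In summary, $a\in(0,1]$, $\Delta_{\rm ua}=2-a$, and every $p$ satisfies

$$
\int\rho\,dF\le\frac a\lambda+\int(a+x)u(x)\,dx.
\tag{11}
$$

**Step 2: Weighting.** Apply (11) to the policy that equals $p$ on $[0,t]$ and equals one afterwards. This gives

$$
\int_{(0,t]}\rho\,dF\le\frac a\lambda+\int_0^t(a+x)u(x)\,dx.
$$

The superlevel sets of a bounded nonincreasing function $w\ge0$ are initial intervals. Integrating over the levels gives

$$
\int w\rho\,dF\le\frac{a\,w(0)}\lambda+\int(a+x)w(x)u(x)\,dx.
\tag{12}
$$

By Lemma 2, (12) applies to every round of every causal policy, conditionally on the past.

**Step 3: A potential function.** The next lemma is proved in Section V-D.

**Lemma 5.** *Let $a\in[0,1]$ and $g=\frac78(2-a)$. There is a bounded, smooth, increasing, concave function $I$ on $[0,\infty)$ such that*

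$$
(a+x)\big(I(z)-I(x)\big)\le C(z):=z+I'(z)-g,\qquad 0\le x\le z.
\tag{13}
$$

Taking $x=z$ shows $C\ge0$. Fix a causal policy and a horizon $T$, and consider a round that starts at time $t\le T$ with AoI $y$. A delivery at update age $x$ lowers the AoI from $y+x$ to $x$. The resulting drop of $I(\Delta)$, counted only up to time $T$, is

$$
w(x)=\big(I(y+x)-I(x)\big)\mathbf 1\{x\le T-t\}.
$$

This function is nonnegative, and it is nonincreasing because $I$ is concave. By (12) and (13), the conditional mean drop is at most

$$
\frac1\lambda\Big[C(y)+\int_0^{T-t}C(y+x)\,\lambda u(x)\,dx\Big].
$$

The bracket is the conditional mean of the sum of $C(\Delta)$ over the opening arrival and the arrivals discarded during its service up to time $T$.

Now sum over rounds. No arrival is counted twice and $C\ge0$, so the Poisson compensation formula gives

$$
\mathbb E[\text{total drop on }[0,T]]
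\le\frac1\lambda\,\mathbb E\sum_{\text{arrivals }t_i\le T}C(\Delta(t_i-))
=\mathbb E\int_0^TC(\Delta(t))\,dt.
$$

The AoI has unit slope between deliveries, so the total drop equals

$$
\int_0^TI'(\Delta(t))\,dt+I(\Delta(0))-I(\Delta(T)).
$$

Substituting the definition of $C$, we obtain

$$
\mathbb E\int_0^T\Delta(t)\,dt\ge gT-(\sup I-\inf I).
$$

Hence $\bar\Delta\ge g=\frac78\Delta_{\rm ua}$. This proves the lower bound of Theorem 2, and the upper bound is immediate. The last assertion of the theorem is proved in Section VI-A. ∎

### D. Construction of the Potential

*Proof of Lemma 5.* For $\gamma>0$, set

$$
M=\frac{5e^{2/5}\gamma}{3(\gamma^2+2/5)},\qquad I(z)=-\frac M\gamma e^{-\gamma(a+z)}.
$$

With $v=a+x$ and $t=a+z$, inequality (13) reads

$$
t+\frac{M(\gamma+v)}\gamma e^{-\gamma t}-\frac{Mv}\gamma e^{-\gamma v}\ge\frac74+\frac a8.
$$

The minimum of the left side over all real $t$ is

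$$
H(v)=\frac{1+\ln\big(M(\gamma+v)\big)-Mve^{-\gamma v}}{\gamma}.
\tag{14}
$$

It suffices to choose $\gamma$ so that $H(v)\ge7/4+a/8$ for all $v\ge a$.

We have

$$
\gamma H'(v)=\frac{1-r(v)}{\gamma+v},\qquad r(v)=M(\gamma+v)(1-\gamma v)e^{-\gamma v}.
$$

The function $r$ is strictly log-concave on $[0,1/\gamma)$ and nonpositive afterwards. At $v_2=2/(5\gamma)$, our choice of $M$ gives $r(v_2)=1$, and

$$
(\ln r)'(v_2)=\frac{\gamma}{\gamma^2+2/5}-\frac{8\gamma}3<0.
$$

Hence there is $v_1\in[0,v_2)$ such that $r$ is increasing and below one on $[0,v_1)$, at least one on $[v_1,v_2]$, and below one afterwards. So $H$ is increasing and concave on $[0,v_1]$, decreasing on $[v_1,v_2]$, and increasing afterwards. Consequently,

$$
\inf_{v\ge a}H(v)\ \ge\ \min\{H(\min(a,v_1)),H(v_2)\}\ \ge\ \min\{H(a),H(v_2)\}.
$$

The middle expression is concave in $a$, and the target $7/4+a/8$ is affine. One value of $\gamma$ therefore works on a whole interval $[a_0,a_1]$, provided the right expression meets the target at both endpoints. The table lists values of (14), rounded down.

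| $[a_0,a_1]$ | $\gamma$ | $H(a_0)$ | $H(a_1)$ | $H(v_2)$ | Target at $a_0$ | Target at $a_1$ |
|---|---|---|---|---|---|---|
| [0, 0.24] | 0.450 | 1.823 | 1.884 | 1.787 | 1.750 | 1.780 |
| [0.24, 0.40] | 0.380 | 1.823 | 1.859 | 1.805 | 1.780 | 1.800 |
| [0.40, 0.56] | 0.325 | 1.802 | 1.848 | 1.822 | 1.800 | 1.820 |
| [0.56, 0.68] | 0.295 | 1.823 | 1.851 | 1.837 | 1.820 | 1.835 |
| [0.68, 0.80] | 0.275 | 1.840 | 1.863 | 1.851 | 1.835 | 1.850 |
| [0.80, 1] | 0.250 | 1.856 | 1.888 | 1.877 | 1.850 | 1.875 |

Every row meets its targets, and the intervals cover $[0,1]$. ∎

## VI. Numerical Results

Both examples are evaluated from closed forms. The first completes the proof of Theorem 2. The second shows that Theorem 1 needs more than a monotone hazard rate.

### A. Knowing the AoI Can Gain More Than 8%

Let $q(x)=a+x$ with $a=3/4$, which is regular. Every $p$ satisfies $\int\pi\,dx\le\ell$. It also satisfies $\lambda\int xp\pi\,dx\le\int\pi\,dx$, because the left side is the part of the mean update lifetime contributed by preempted updates. Therefore

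$$
s=\int(a+x)\pi\,dx\le a\ell+b+\ell/\lambda.
$$

So $\xi\ge\theta-a-1/\lambda$. With $\theta+1/\theta\ge2$, Lemma 1 gives $\Delta_{\rm ua}\ge5/4-1/\lambda$.

Now put $y_0=3/2$ and consider the following causal policy. Arrivals at an idle server are admitted. An update admitted when the AoI is at least $y_0$ is *protected* and is never preempted. Every other update is preempted by the next arrival. A cycle runs from one protected admission to the next.

An unprotected round has an exponential length of mean $1/\lambda$, and it delivers with probability $\mathbb E[e^{-\lambda S}]=(a+o(1))/\lambda$. As $\lambda\to\infty$, the AoI in the unprotected phase thus converges to a process that rises with unit slope and resets to zero at rate $a$, until it reaches $y_0$. The phase ends within any $y_0+1$ time units with probability bounded away from zero, uniformly in large $\lambda$. Its length therefore has uniform exponential tails, and the mean cycle length and area converge.

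From AoI $z<y_0$, the limiting phase has mean length $t(z)=(e^{ay_0}-e^{az})/a$ and mean area $(t(z)-y_0+z)/a$. These are the solutions of

$$
V'(z)+a\big(V(0)-V(z)\big)=-j(z),\qquad V(y_0)=0,
$$

for $j(z)=1$ and $j(z)=z$, respectively. The phase starts at $z=S$ and is empty if $S\ge y_0$. With $\bar F(x)=e^{-ax-x^2/2}$, Gaussian integrals give

$$
\mu=\mathbb E[S]\approx0.75257,\qquad
D_0=\int_0^{y_0}F\,dx\approx0.78802,\qquad
D_1=\int_0^{y_0}e^{ax}F\,dx\approx1.68777.
$$

Averaged over $S$, the unprotected phase has mean length $D_1$ and mean area $(D_1-D_0)/a$.

A protected service starts at AoI $\max(S',y_0)$, where $S'$ is the previous protected service time. This starting AoI has mean $\mu+D_0$. Also, $\mathbb E[S^2]/2=1-a\mu$, because $\int(a+x)\bar F\,dx=1$. The average AoI of the policy thus tends to

$$
\frac{\mu(\mu+D_0)+1-a\mu+(D_1-D_0)/a}{\mu+D_1}\approx1.1452<1.146.
$$

Since $1.25/1.146>1.09$, we have $\Delta_{\rm ua}>1.09\,\Delta^*$ for all sufficiently large $\lambda$.

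### B. An Increasing Hazard Rate for Which TP Is Not Optimal

Let $S$ be uniform on $[0,1]$. Thresholds above one act like $\tau=1$. For $\tau\le1$,

$$
s\le\tau+1/\lambda,\qquad \ell=1/\lambda+\tau-\tau^2/2,\qquad b=\tau^2/2-\tau^3/3.
$$

Hence $\ell/s\ge1-\tau/2$. As $b\le(\tau-\tau^2/2)^2$, we also have $\xi\ge(3\tau-2\tau^2)/(6-3\tau)-1/\lambda$. Adding the two bounds gives

$$
A(\tau)\ge\frac56+\frac{(1-\tau)(2+\tau)}{6(2-\tau)}-\frac1\lambda\ge\frac56-\frac1\lambda.
$$

Now reverse the threshold, and preempt only updates younger than $\lambda^{-1}\ln(\lambda/4)$. As $\lambda\to\infty$, this policy has $(\lambda s,\lambda\ell,\lambda b)\to(5,3,2/3)$. Its average AoI tends to $3/5+2/9=37/45<5/6$. For large $\lambda$, it therefore beats every TP policy.

## VII. Conclusions

We studied cost-free preemption in the single-source M/G/1/1 queue with finite-mean service. For regular hazard rates, no update-age policy improves on tuned TP, and a line search finds the optimal threshold. For PAoI, no causal policy improves on it either. For arbitrary service distributions, using the AoI or any other part of the history lowers the average AoI of the best update-age policy by at most 12.5%.

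The worst-case ratio $\Delta_{\rm ua}/\Delta^*$ lies between $1.09$ and $8/7$, and we have not determined its exact value. Our results do not cover action costs or tail metrics, and for the latter [6] reports substantial gains from AoI-dependent preemption.
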